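\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\OPT}{\mathrm{OPT}}

\title{A Greedy Proof of the Communication Lower Bound for\\
Non-Adaptive Posted-Price Interpolation Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that additive bidders each send at most $m^{1-\epsilon}$ bits, for a
fixed $\epsilon>0$, and that their messages select a non-adaptive posted-price
mechanism for selling $m$ items. Braverman, Mao and Weinberg~\cite{BMW16} proved
that, for a suitable number of bidders, every such auction loses a factor
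$\Omega(\log m/\log\log m)$ in welfare on some profile with item values in
$\{1,\ldots,m\}$. They design a hard distribution over profiles and analyze it
with two Chernoff bounds and a union bound.

We give a short, self-contained proof of the full theorem that needs no hard
distribution and no tail bound. Using multiplicative weights, we fix the values
greedily, one item at a time. The analysis consists of one observation about the
diagonals of a grid and one inequality for the total weight. The lower bound
of~\cite{BMW16} for single-price mechanisms, originally proved by a separate
construction, follows from the same lemma.
\end{abstract}

\section{Introduction}

A seller who wants to divide $m$ items efficiently among $n$ bidders must learn
something about their private values. Posted prices make the bidders' task easy,
since each bidder just takes her favorite bundle of unsold items, but the seller
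has to know which prices to post. The \emph{interpolation mechanisms} of
Braverman, Mao and Weinberg~\cite{BMW16} model a seller who asks first. The
bidders exchange some messages, possibly strategically, and these messages decide
which truthful mechanism will sell the items.

The motivating example is the single-bid mechanism of Devanur, Morgenstern,
Syrgkanis and Weinberg~\cite{DMSW15}. Every bidder names one number. Higher
numbers shop earlier, and each bidder pays her own number for every item she
takes. For subadditive bidders, the price of anarchy at correlated equilibria is
$O(\log m)$. Feldman, Friedler, Morgenstern and Reiner~\cite{FFMR16} later
studied such mechanisms for bidders with complements.

Can one do much better with longer messages and a separate price for every bidder
and item? The main theorem of~\cite{BMW16} (Theorem 4.1 in the arXiv version)
says no, as long as the prices are fixed before the shopping starts. Even for
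additive bidders, $m^{1-\epsilon}$ bits per bidder leave a loss of
$\Omega(\log m/\log\log m)$. So the single-bid mechanism is optimal in this
class up to an $O(\log\log m)$ factor. The purpose of this paper is to prove that
theorem more simply.

\subsection{Our Results}

\paragraph{Non-Adaptive Posted-Price Mechanisms.}
In Section~\ref{sec:manyprices} we prove the theorem at full strength: for every
fixed $\epsilon>0$, for interactive first phases, for randomized orders and
prices, and with integer values between $1$ and $m$. As in~\cite{BMW16}, the hard
profile has $n=\Theta(\epsilon\log m/\log\log m)$ bidders.

The original proof is the only earlier one that we know. It gives each item a
random scale and a random special bidder, whose value is $n$ times that of the
others. The probabilities of the scales are tuned so that all scales contribute
equally to the optimum. The proof then computes the expected optimum, bounds the
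expected welfare of a fixed mechanism, proves a lower tail bound for the former
and an upper tail bound for the latter, and takes a union bound over transcripts.

We keep three ideas from that proof: counting transcripts, using items with a
scale and a special bidder, and the fact that fixed prices serve the special
bidder for only $O(n)$ of the $n^2$ kinds of item. (We prove this fact by looking
at the diagonals of an $n\times n$ grid.) Everything else is replaced by one rule:
\begin{quote}
Weight each candidate mechanism exponentially in the welfare it has collected so
far. Let the next item be of the kind on which the candidates, on weighted
average, collect the smallest \emph{fraction} of the highest value.
\end{quote}
Because the rule compares fractions, the logarithm of the total weight grows at
most in proportion to the optimum, whichever scale is chosen. So we never have to
balance the scales, or even find out which ones were used. Nor do we have to
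estimate the welfare and the optimum separately: one inequality compares them,
and all we need to know about the optimum is a trivial lower bound.

\paragraph{Single-Price Mechanisms.}
If each bidder faces the same price for all items, then~\cite[Theorem 3.1]{BMW16}
shows that no amount of communication avoids the loss. There are few essentially
different mechanisms of this kind, so in Section~\ref{sec:singleprice} we recover
the result by taking all of them as candidates.

\subsection{Discussion and Future Work}

The weighting technique is classical. It underlies the weighted majority
algorithm of Littlestone and Warmuth~\cite{LW94}, and the pessimistic estimators
that Raghavan~\cite{Rag88} extracted from the proof of the Chernoff bound. Closest
to our argument is Young's oblivious rounding~\cite{You95}. Young showed that a
greedy rule can replace sampling without knowing the distribution, and our update
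is essentially his packing algorithm with one constraint per candidate mechanism.
Choosing a column by its ratio of weighted cost to value is also standard in
packing algorithms~\cite{GK07}. In online computation, Mikkelsen~\cite{Mik16}
derives advice lower bounds from hard distributions and, following Blum and
Burch~\cite{BB00}, also treats advice strings as experts. Our contribution is to
notice that this method removes the distribution and its analysis from the
argument of~\cite{BMW16}.

Our proof needs the fate of an item to depend only on the values for that item.
This fails when prices may react to earlier sales, so we obtain nothing for
adaptive posted prices, which~\cite{BMW16} proposes for further study. We also do
not revisit that paper's separate results on maximal-in-range, value query and
computationally efficient mechanisms.

\section{Preliminaries}\label{sec:prelim}

All logarithms are base $2$. A profile of additive bidders is a non-negative
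$n\times m$ matrix $v$, and bidder $i$ values a set $S$ of items at
$\sum_{j\in S}v_{ij}$. Column $j$, written $v_j$, lists the values for item $j$.
Let $h(x)$ denote the largest entry of a column $x$. The welfare of an allocation
is the bidders' total value for what they receive, so the optimal welfare is
$\OPT(v)=\sum_j h(v_j)$.

\subsection{Interpolation Mechanisms}

\begin{definition}[\cite{BMW16}]
Let $\mathcal C$ be a class of truthful mechanisms. A \emph{$\mathcal C$
interpolation mechanism} consists of a communication protocol among the bidders
(phase one) and a rule assigning a member of $\mathcal C$ to each transcript. The
assigned mechanism is then run, with fresh coins if it is randomized, and the
bidders play it truthfully (phase two).
\end{definition}

Such a mechanism has \emph{approximation ratio} $\alpha$ on a set of profiles if
some phase-one strategies yield expected welfare at least $\OPT(v)/\alpha$ on
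every $v$ in the set. A guarantee stated in terms of $m$ alone must hold for every
number of bidders. Like~\cite{BMW16}, we use just one fact about phase one: if
each bidder sends at most $C$ bits, then there are at most $2^{nC}$ transcripts.

\subsection{Connection to Price of Anarchy and Stability}\label{sec:poa}

Fix a solution concept for phase one that exists on every profile. The \emph{price
of anarchy} is the largest ratio, over all profiles, between the optimum and the
expected welfare of the worst equilibrium. The \emph{price of stability} uses the
best equilibrium instead. We will find a profile on which \emph{every} transcript
leads to low welfare. Any play of phase one only induces a distribution over
transcripts, so such a profile bounds the approximation ratio and both prices from
below.

\section{Non-Adaptive Pricing Mechanisms}\label{sec:manyprices}

A \emph{non-adaptive posted-price mechanism} $M$ begins by choosing, possibly at
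random, an order of the bidders and a price $p_{ij}$ for each bidder $i$ and item
$j$. The bidders then shop in that order. An additive bidder $i$ takes an unsold
item $j$ if $v_{ij}>p_{ij}$ and leaves it if $v_{ij}<p_{ij}$. We resolve the ties
for each item in whichever way gives the most welfare, so our upper bounds on
welfare hold under every tie-breaking rule.

The expected welfare that $M$ collects from item $j$ then depends only on that
item's column $x$. Call it $w_j(M,x)$. We have $0\le w_j(M,x)\le h(x)$, and the
expected welfare of $M$ on $v$ is $W(M,v)=\sum_j w_j(M,v_j)$.

\begin{theorem}\label{thm:main}
Let $0<\epsilon\le1$, $n\ge2$ and $n^{2n}\le m^\epsilon$. Consider a non-adaptive
posted-price interpolation mechanism for $n$ bidders and $m$ items in which each
bidder sends at most $m^{1-\epsilon}$ bits in phase one. There is an additive
profile $v$ with entries in $\{1,\ldots,m\}$ on which every transcript leads to
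expected welfare at most $\frac6n\OPT(v)$.

Consequently, for every fixed $\epsilon>0$, an approximation ratio of
$o(\log m/\log\log m)$ on profiles with such entries requires more than
$m^{1-\epsilon}$ bits per bidder in phase one, for all large $m$.
\end{theorem}

The work is done by the following lemma, which finds one profile that defeats a
whole list of mechanisms.

\begin{lemma}\label{lem:list}
Let $n\ge2$ and $H=n^{2n}$. For any list of $N\le2^{nm/H}$ non-adaptive
posted-price mechanisms, there is a profile $v$ with entries in
$\{n,n^2,\ldots,n^{2n}\}$ such that $W(M,v)\le\frac6n\OPT(v)$ for every $M$ in the
list.
\end{lemma}

\begin{proof}
For $i,k\in\{1,\ldots,n\}$, let column $(i,k)$ give value $n^{2k}$ to bidder $i$
and value $n^{2k-1}$ to everyone else. Let $X$ be the set of these $n^2$ columns.

\medskip\noindent\emph{One item.} We claim that for every mechanism $M$ and item
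$j$,
\begin{equation}\label{eq:one}
\sum_{x\in X}\frac{w_j(M,x)}{h(x)}\le3n.
\end{equation}
By linearity we may assume that $M$ is deterministic, and by the symmetry of $X$
that its order is $1,\ldots,n$. Call $(i,k)$ a \emph{hit} if, on this column, the
item goes to bidder $i$. Then $p_{ij}\le n^{2k}$. On any column $(i+d,k+d)$ with
$d\ge1$, bidder $i$ has value at least $n^{2k+1}>p_{ij}$, so the item is gone
before bidder $i+d$ arrives. Hence each of the $2n-1$ diagonals of the $n\times n$
grid contains at most one hit. A hit contributes $1$ to the sum and every other
column contributes at most $1/n$, which proves~\eqref{eq:one}.

\medskip\noindent\emph{All items.} We choose the columns $v_1,\ldots,v_m\in X$ in
turn. Give each $M$ in the list the weight $y_M=2^{W_M/H}$, where $W_M$ is its
expected welfare from the items fixed so far. The total weight $\Phi=\sum_My_M$
starts at $N$. When we reach item $j$, inequality~\eqref{eq:one} gives
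$\sum_{x\in X}\sum_M y_M\,w_j(M,x)/h(x)\le3n\Phi$. So one of the $n^2$ columns $x$
satisfies
\[
\sum_M y_M\,w_j(M,x)\le\frac{3h(x)}{n}\,\Phi .
\]
Set $v_j=x$. Since $2^z\le1+z$ and $1+3z\le e^{3z}\le2^{5z}$ for $z\in[0,1]$, the
new total weight is
\[
\sum_M y_M\,2^{w_j(M,x)/H}
\;\le\;\Phi\cdot\Bigl(1+\frac{3h(x)}{nH}\Bigr)
\;\le\;\Phi\cdot2^{5h(x)/(nH)} .
\]
After the last item, the total weight is therefore at most
$N\cdot2^{5\OPT(v)/(nH)}$, and so is each single weight $2^{W(M,v)/H}$. Taking
logarithms,
\[
W(M,v)\;\le\;H\log N+\frac5n\OPT(v)\;\le\;nm+\frac5n\OPT(v)\;\le\;\frac6n\OPT(v).
\]
The last step holds because every item adds at least $n^2$ to the optimum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $H=n^{2n}\le m^\epsilon$, there are at most
$2^{nm^{1-\epsilon}}\le2^{nm/H}$ transcripts. Apply Lemma~\ref{lem:list} to the
mechanisms that they select. The entries of the resulting profile are positive
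integers no larger than $H\le m$.

For the second statement we may assume $\epsilon\le1$. For large $m$, take
$n=\lfloor\epsilon\log m/(2\log\log m)\rfloor$. Then $2\le n\le\log m$, so
$n^{2n}\le m^\epsilon$. With at most $m^{1-\epsilon}$ bits per bidder, the ratio
is thus at least $n/6=\Omega(\epsilon\log m/\log\log m)$.
\end{proof}

An interpolation mechanism is called \emph{a priori learnable}~\cite{BMW16} if
phase one is one round of simultaneous messages of $O(\log m)$ bits each. Taking
$\epsilon=1/2$ and recalling Section~\ref{sec:poa}, we recover the following
consequence.

\begin{corollary}
For additive bidders, every a priori learnable non-adaptive posted-price
interpolation mechanism has price of anarchy and price of stability
$\Omega(\log m/\log\log m)$, under any solution concept that exists on all
additive profiles.
\end{corollary}

\section{Single-Price Mechanisms}\label{sec:singleprice}

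A \emph{single-price mechanism} is a non-adaptive posted-price mechanism in which
$p_{ij}=p_i$ does not depend on the item. For this class, the list in
Lemma~\ref{lem:list} has room for every mechanism that matters.

\begin{theorem}\label{thm:single}
Let $m$ be large and $n=\lfloor\log m/(4\log\log m)\rfloor$. There is a profile
$v$ of $n$ additive bidders, with entries in $\{1,\ldots,m\}$, on which every
single-price mechanism has expected welfare at most $\frac6n\OPT(v)$.
\end{theorem}

\begin{proof}
Here $H=n^{2n}\le\sqrt m$. On profiles with entries in $\{n,n^2,\ldots,n^{2n}\}$,
a price matters only through how it compares with these $2n$ numbers, and there
are $4n+1$ possibilities. So on these profiles, deterministic single-price
mechanisms have at most
\[
n!\,(4n+1)^n\le(5n^2)^n\le2^{n\sqrt m}\le2^{nm/H}
\]
distinct welfare functions. Apply Lemma~\ref{lem:list} to a list with one
mechanism for each. The bound extends to randomized mechanisms by averaging.
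\end{proof}

The profile does not depend on phase one, so no limit on communication is needed.

\begin{corollary}
For additive bidders, every single-price interpolation mechanism has approximation
ratio $\Omega(\log m/\log\log m)$, however long its first phase. The same bound
holds for its price of anarchy and price of stability, under any solution concept
that exists on all additive profiles.
\end{corollary}

\end{document}
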